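# A Superpolynomial Lower Bound for Logarithmic Barrier Cutting Plane Methods for Semidefinite Programming that Keep their Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semidefinite program can be attacked by solving linear programming relaxations approximately with a logarithmic barrier method and adding eigenvector cuts after each solve. We show that this approach is not polynomial if it starts from the linear constraints of the problem and keeps its cuts. We construct semidefinite programs with $k$ variables, and rational data of length polynomial in $k$, on which the bound from the relaxation is still wrong by a factor of two after $2^{\Omega(k^{1/23})}$ iterations. The cuts are computed exactly from the data and are added at full depth. The result holds for every choice of barrier parameters, provided the query points lie in a neighborhood of the central path of fixed width. It covers a single eigenvector cut, cuts from the whole negative eigenspace, and cuts from an infinity norm subproblem. For eigenvector cuts and relative duality gaps of at most one half, it extends to problems with constant trace and to methods that delete redundant cuts.

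**Keywords:** Semidefinite programming, cutting plane methods, column generation, central path, lower bounds.

## 1 Introduction

A symmetric matrix $S$ is positive semidefinite exactly when $d^TSd\ge 0$ for all vectors $d$. Krishnan and Mitchell [12] used this description to solve semidefinite programs through a sequence of linear programs, taking the vectors $d$ from an eigenvalue problem or from a quadratic program over a cube.

Two algorithms appear in their paper. The one they analyze uses the volumetric barrier of Vaidya [18] and is polynomial. Its running time has since been improved in [13, 9]. The one they implement solves each relaxation to a moderate tolerance with a primal-dual logarithmic barrier method, following Mitchell and Todd [14]. They give no complexity bound for it. The same scheme underlies the primal-dual column generation method [8].

Logarithmic barrier cutting plane methods can be made polynomial by deleting constraints carefully, as Atkinson and Vaidya [2] showed. When the cuts are kept, the standard bounds for analytic center methods are polynomial in the reciprocal of the accuracy, and so exponential in the number of digits. See Goffin, Luo and Ye [6], the treatment of deep cuts in [7], and the treatment of semidefinite cuts in [17]. One could hope for much more on an explicit semidefinite program. The cuts are deep, many can be added at once, and all of them are dictated by one matrix of modest size.

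In this paper we show that these advantages do not make the method polynomial. For each $m$ we construct a semidefinite program of size polynomial in $m$ whose linear constraints define a simplex. Suppose the method starts from this simplex, queries points in a neighborhood of the central path of fixed width, and keeps its cuts. Then its first $2^m$ query points are infeasible, and its upper bound remains at least twice the optimal value. This holds for all tolerances, from nearly exact solves to analytic centering, and for both oracles of [12]. The method is specified in §2 and the result is Theorem 1 in §6. We know of no published superpolynomial lower bound for this method on an explicit semidefinite program.

The closest earlier results are of two kinds. First, Kelley's method [10], which solves each relaxation exactly, can need exponentially many cuts [16, §3.3]. Its convergence with eigenvector cuts is studied in [4]. Stopping short of optimality is meant to avoid this behavior. Second, the central path of a linear program can be made very long, either by exponentially many redundant constraints [5] or by coefficients with exponentially many digits [1]. We take from [5] the idea that a large number of constraints can steer the central path, and from Klee and Minty [11] the idea of making an algorithm count. In our examples the input is short, so the method has to generate the steering constraints itself.

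The proof has three parts. In §3 we give a sequence of cuts that drives a centered point through the states of a counter, provided a large enough force acts on the point. In §4 and §5 we build a matrix for which the oracles return these cuts. In §6 we show that the cuts left behind by completed counters supply the force for longer ones, whatever the barrier parameter.

In §7 we treat nonpolyhedral cuts and problems with constant trace. For the latter, the cuts that drive the counters are tangent planes of the largest possible dimension, and none of them becomes redundant.

The implementation in [12] may also drop constraints that merely look unimportant. Our results do not cover such rules. They also assume exact oracles and cuts that are not weakened.

**Notation:** We write $X\succeq0$ and $X\succ0$ for positive semidefinite and positive definite matrices, $A\bullet B$ for the trace inner product, and $A\oplus B$ for a block diagonal matrix. The vector of ones is $e$, and $\mathrm{Diag}(y)$ is the diagonal matrix with diagonal $y$. The positive and negative parts of a number $a$ are $a_+$ and $a_-$, both nonnegative. The symbol $[\,\cdot\,]$ equals one if the enclosed statement is true and zero otherwise.

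## 2 The cutting plane method

We consider the problem

$$\max\ \ b^Ty\quad\text{subject to}\quad S(y):=C-\sum_{i=1}^k y_iA_i\ \succeq\ 0, \qquad (SDD)$$

where the matrices are symmetric of order $n$. It is the dual of the problem $(SDP)$ of minimizing $C\bullet X$ subject to $A_i\bullet X=b_i$ and $X\succeq0$. We call the $1\times1$ diagonal blocks of $S(y)$ its *linear constraints*.

Finitely many vectors $d_h$ give the relaxation

$$\max\ \ b^Ty\quad\text{subject to}\quad g_h(y):=d_h^TS(y)d_h\ge0\ \text{ for all } h, \qquad (LDR)$$

whose linear programming dual is

$$\min\ \ \sum_h x_hg_h(0)\quad\text{subject to}\quad b+\sum_h x_h\nabla g_h=0,\quad x\ge0. \qquad (LPR)$$

**Definition 1** *Let $\kappa\ge1$. A point $\bar y$ is $\kappa$-centered for $(LDR)$ if $g_h(\bar y)>0$ for all $h$ and there are $\nu\ge0$ and weights $\omega_h\in[1,\kappa]$ such that*

$$\nu b+\sum_h\omega_h\frac{\nabla g_h}{g_h(\bar y)}=0. \tag{1}$$

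For $\nu>0$, put $\mu=1/\nu$ and $x_h=\mu\omega_h/g_h(\bar y)$. Then (1) says that $x$ is feasible in $(LPR)$, and the bounds on the weights say that

$$\mu\le x_hg_h(\bar y)\le\kappa\mu .$$

This is the symmetric neighborhood of the central path used in [8]. The case $\nu=0$, $\kappa=1$ is the analytic center. Multiplying a constraint by a positive number does not affect the definition.

We analyze the following scheme. All of its choices may depend on the earlier iterations.

1. **Initialize:** Let the relaxation consist of the linear constraints of $(SDD)$.

2. **Choose a query point:** Take any $\kappa$-centered point $\bar y$ of the relaxation.

3. **Call an oracle:** Add the cuts $d^TS(y)d\ge0$ given by one of the following.

   (a) Any orthonormal set of eigenvectors of $S(\bar y)$ with negative eigenvalues.

   (b) One local minimizer of $d^TS(\bar y)d$ over the cube $\|d\|_\infty\le1$.

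4. **Drop cuts:** Call a cut *leading* if it comes from (b), or from the smallest eigenvalue in (a). Leading cuts and starting constraints are kept. Other cuts may be dropped at any time.

5. **Loop:** Return to step 2.

We do not need to specify a stopping rule. We will show that the query points remain infeasible and that the upper bounds remain poor.

## 3 A counter made of cutting planes

For the rest of the paper, fix integers $m,\kappa\ge1$ and put

$$\rho=1+\frac1m,\qquad \delta=\frac1{40m^2},\qquad \epsilon=\frac1{800m^3}.$$

### 3.1 States and costs

A counter has a *depth* $\ell\in\{1,\dots,m\}$ and *positions* $1,\dots,T$, where $T=2\ell+1$. Call $W\subseteq\{1,\dots,2\ell\}$ *admissible* if no element other than its smallest is even. The *flag* $f$ of $W$ is its even element, or $0$ if it has none. The *level* and the *successor* of $W$ are

$$i(W)=\begin{cases}f+1&\text{if } f+1\notin W,\\ f+2&\text{otherwise,}\end{cases}\qquad W^+=\{i(W)\}\cup\{v\in W:v>i(W)\}.$$

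The *states* of the counter are the sets obtained from $\emptyset$ by taking successors until $\{2\ell\}$ is reached. This last state is the only one of level $T$. The sequence is a form of counting in skew binary notation [15].

**Example 1** *For $\ell=2$ the states are $\emptyset,\{1\},\{2\},\{3\},\{1,3\},\{2,3\},\{4\}$. Their levels are $1,2,3,1,2,4,5$.*

Define costs by $c_T=1$, $c_{2\ell}=1/40$ and, for $0\le v<2\ell$,

$$c_{v+1}=\begin{cases}\rho\,c_v&\text{if $v$ is even,}\\(1+\rho)\,c_v&\text{if $v$ is odd.}\end{cases}$$

We write $c=(c_1,\dots,c_T)$. Since $c_{v+2}\ge2c_v$ and $(\rho(1+\rho)/2)^m\le5$, we have

$$c_v<c_{v+1}\le40c_v,\qquad \sum_{r\ge i}\frac1{c_r}\le\frac4{c_i},\qquad c_1\ge\frac{2^{-\ell}}{200}. \tag{2}$$

**Lemma 1** *The counter has $2^{\ell+1}-1$ states. Each state $W$ is admissible and has the following properties.*

*(i) We have $|W|\le m$ and $\sum_{u\in W}c_u\le1/40$. For every position $v$, $\sum_{u\in W,\,u<v}c_u\le c_v/\rho$.*

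*(ii) For each $i\in W$, exactly one earlier state has successor $\{v\in W:v\ge i\}$. We call these states active.*

*(iii) Each other earlier state $W'$ can be assigned a pair $(i,j)$ with $i=i(W')<j$ and $j\in W\setminus W'$, so that no pair is used more than $c_j/c_i$ times.*

**Proof:** If $W$ is admissible then $i(W)\notin W$, and the elements of $W$ above $i(W)$ are odd. Hence the states are admissible, and the value $\sum_{v\in W}2^v$ increases strictly along the sequence.

Let $H$ be a set of odd positions larger than $2p$. We claim that $2^{p+1}-2$ steps lead from $H$ to $H\cup\{2p\}$. This is clear for $p=1$. The step from $p$ to $p+1$ is given by the route

$$H\ \to\cdots\to\ H\cup\{2p\}\ \to\ H\cup\{2p+1\}\ \to\cdots\to\ H\cup\{2p,2p+1\}\ \to\ H\cup\{2p+2\}.$$

Taking $H=\emptyset$ and $p=\ell$ gives the number of states.

(i) An admissible set contains at most one of $2p-1$ and $2p$, so $|W|\le m$. Suppose that admissible subsets of $\{1,\dots,2p-2\}$ cost at most $c_{2p-2}=c_{2p-1}/\rho$, as is true for $p=1$. Then those of $\{1,\dots,2p-1\}$ cost at most $c_{2p-2}+c_{2p-1}=c_{2p}/\rho$. The only further admissible subset of $\{1,\dots,2p\}$ is $\{2p\}$, so the induction continues. Finally, $c_{2\ell}=1/40\le c_T/\rho$.

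(ii) Consider the last step at which $i$ was inserted. No higher position has been inserted since, because that would have removed $i$. So this step produced $\{v\in W:v\ge i\}$. Uniqueness holds because no state is repeated.

(iii) Let $W'$ be an earlier state of level $i$. Suppose it agrees with $W$ above $i$. The value of $W$ is at least that of $(W')^+$, so $i\in W$ and $W'$ is active.

Otherwise, let $j>i$ be the largest position at which the two states differ. Comparing values gives $j\in W\setminus W'$. Given $(i,j)$, the state $(W')^+$, and hence $W'$, is determined by its elements strictly between $i$ and $j$. These elements are odd. Each odd position in this range contributes a factor $1+\rho\ge2$ to $c_j/c_i$, so there are at most $c_j/c_i$ possibilities. $\square$

### 3.2 Centered points follow the counter

We attach a variable $z_v\ge0$ to each position. At a state of level $i$ we want a cut that is most cheaply satisfied by raising $z_i$ to one. It should acquire a large slack once a higher position is raised.

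**Definition 2** *Let $W$ be a state of level $i$. A vector $\alpha\in\mathbb R^T$ is regular for $W$ if $\alpha\ge0$, $\alpha_T=1$, and*

- *(R1) $\alpha_v\le\epsilon\,c_v/c_i$ for $v<i$;*
- *(R2) $|\alpha_i-1|\le\epsilon$;*
- *(R3) $\alpha_v\le\epsilon$ for $v>i$ with $v\in W$;*
- *(R4) $(1-\epsilon)(1+\delta c_v/c_i)\le\alpha_v\le1+5\delta c_v/c_i$ for $i<v\le2\ell$ with $v\notin W$.*

*A point $\bar z>0$ represents $W$ if*

$$\bar z_v\ge\tfrac12\ \ (v\in W),\qquad \bar z_v\le\epsilon^6c_1/c_v\ \ (v\notin W),\qquad c^T\bar z\le\tfrac1{20}.$$

Every regular vector satisfies

$$\alpha_v\le[v>i]+5\delta\,\frac{c_v}{c_i}\quad(v\ne i),\qquad\qquad \alpha_v\le2\,\frac{c_v}{c_i}\quad(\text{all } v). \tag{3}$$

There may be exponentially many earlier cuts. The next lemma shows that a force of polynomial size on the cheapest variable is nevertheless enough to hold a centered point in place.

**Lemma 2** *Let $W$ be a state. Let $\mathcal G$ consist of the coordinate functions $z_v$ and, for each state $W'$ before $W$, one function $\alpha^Tz-\beta$ with $\alpha$ regular for $W'$ and $|\beta-1|\le\epsilon$. Suppose that all these functions are positive at $\bar z$, and that*

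$$\Phi\,c=\sum_{g\in\mathcal G}\omega_g\frac{\nabla g}{g(\bar z)},\qquad 0<\omega_g\le\kappa,\qquad \Phi c_1\ge\kappa\epsilon^{-7}. \tag{4}$$

*Then $\bar z$ represents $W$.*

**Proof:** For $i\in W$, write the function of the corresponding active state as $\sum_v\alpha_{iv}z_v-\beta_i$. That state has level $i$ and agrees with $W$ above $i$. By (R1)–(R3), the matrix $(\alpha_{iv})_{i,v\in W}$ differs from the identity by at most $m\epsilon$ in the maximum row sum norm. So there is a unique $z^*$, vanishing outside $W$, at which all the active functions are zero. It satisfies

$$|z^*_i-1|\le\frac{(m+1)\epsilon}{1-m\epsilon}\le4m\epsilon\qquad(i\in W).$$

Put $\Delta=\bar z-z^*$ and $E_\pm=\sum_vc_v(\Delta_v)_\pm$.

We first bound $c^T\Delta$ from below. Outside $W$ we have $\Delta_v>0$. For $i\in W$, the active function is positive at $\bar z$, so

$$(1-\epsilon)(\Delta_i)_-\le\sum_{v\ne i}\alpha_{iv}(\Delta_v)_+ .$$

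By (3) and Lemma 1(i), every position $v$ satisfies

$$\sum_{i\in W,\ i\ne v}c_i\alpha_{iv}\le\Big(\frac1\rho+5\delta m\Big)c_v\le\Big(1-\frac3{8m}\Big)c_v .$$

Multiply the first inequality by $c_i$ and sum over $i\in W$. Since $\epsilon\le1/(8m)$, we obtain

$$E_-\le\Big(1-\frac1{4m}\Big)E_+,\qquad c^T\Delta\ge\frac{E_+}{4m}. \tag{5}$$

For an upper bound, take the inner product of (4) with $\Delta$:

$$\Phi\,c^T\Delta=\sum_{g\in\mathcal G}\omega_g\,\frac{g(\bar z)-g(z^*)}{g(\bar z)}. \tag{6}$$

There are at most $4m$ coordinate functions and active functions. Each is nonnegative at $z^*$, so each contributes at most $\kappa$.

Let $g$ be any other function, let $(i,j)$ be its pair from Lemma 1(iii), and put $X=\delta c_j/c_i\ge\delta$. By (R4), and since $5m\epsilon=\delta/4$,

$$g(z^*)\ge(1-\epsilon)(1-4m\epsilon)(1+X)-1-\epsilon\ \ge\ (1-\delta/4)(1+X)-1-\epsilon\ \ge\ X/2 .$$

By (3), $g(\bar z)-g(z^*)\le2E_+/c_i$. The term of $g$ in (6) is positive only if $g(\bar z)>g(z^*)$, so it is at most $4\kappa E_+/(\delta c_j)$.

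Each pair $(i,j)$ therefore contributes at most $4\kappa E_+/(\delta c_i)$ in total. There are at most $m$ choices of $j$. Summing over $i$ with (2) and using (5) gives

$$\frac{\Phi c_1}{4m}\cdot\frac{E_+}{c_1}\ \le\ 4\kappa m+640\kappa m^3\,\frac{E_+}{c_1}.$$

Since $\Phi c_1\ge\kappa\epsilon^{-7}\ge5120\kappa m^4$, it follows that $E_+/c_1\le32m^2\epsilon^7\le\epsilon^6$. By (5) the same bound holds for $E_-$, so $c_v|\Delta_v|\le\epsilon^6c_1$ for every $v$. This gives the required bounds on $\bar z_v$. Finally, $c^T\bar z\le(1+4m\epsilon)/40+E_+\le1/20$. $\square$

## 4 The semidefinite program

Put $P=400\kappa\epsilon^{-7}$ and $J=mP$. The variables are divided into *stages* $0,1,\dots,J$. Stage $0$ has $2P$ variables. The other stages are counters: first $P$ of depth $1$, then $P$ of depth $2$, and so on up to depth $m$. Stage $s\ge1$ has one variable $y_{s,v}$ for each position. When a stage is under discussion, $\ell$, $T$ and $c$ refer to its counter, and $\xi_v=y_{s,v}/c_v$.

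Let $\sigma_s(y)$ be the sum of the variables of stage $s$. With $M_{-1}=0$, define the linear forms

$$M_s=\sigma_0+\dots+\sigma_s,\qquad R_{s+1}=6\sigma_s-2M_{s-1}\qquad(0\le s\le J).$$

The form $R_s$ will switch on stage $s$. At the query points it is negative until stage $s-1$ is complete, and the next lemma shows that it is positive afterwards.

**Lemma 3** *Let $1\le s\le J+1$, and let $y\ge0$ satisfy*

$$\sigma_t\ge R_t-\epsilon M_{t-1}\qquad(1\le t<s). \tag{7}$$

*Then $\sigma_t\ge M_{t-1}$ for $1\le t<s$, and $2M_{s-1}\le R_s\le6M_{s-1}$.*

**Proof:** The upper bound is immediate, and $R_1=6M_0$. If $t<s$ and $R_t\ge2M_{t-1}$, then (7) gives $\sigma_t\ge M_{t-1}$. Hence $R_{t+1}\ge2\sigma_t+2M_{t-1}=2M_t$. $\square$

We now define a matrix $B_s(y)$ for each stage $s\ge1$. It describes an electrical network in which several paths leave a common source, and the variables act as switches to ground.

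There is one path for each pair $(r,v)$ with $1\le r\le v\le2\ell$, so there are at most $3m^2$ paths. Path $(r,v)$ has weight

$$a_{rv}=\begin{cases}1&\text{if } r=v,\\ \delta c_v/c_r&\text{if } r<v,\end{cases}$$

and its nodes are numbered $j=2\ell,2\ell-1,\dots,r$. Node $j$ has voltage $\theta^{rv}_j$, and its conductance to ground is

$$\pi^{rv}_j(\xi)=\epsilon^2\sum_{u\ge j,\ u\text{ even}}\xi_u+[j=r]\,\big(\epsilon^2\xi_r+a_{rv}\xi_v\big). \tag{8}$$

The source has voltage $\theta_0$, and we set $\theta^{rv}_{2\ell+1}=\theta_0$. Put

$$Q_s(y;\theta)=(\xi_T-R_s)\,\theta_0^2+\sum_{(r,v)}\sum_{j=r}^{2\ell}\Big(\epsilon^4M_{s-1}\,(\theta^{rv}_{j+1}-\theta^{rv}_j)^2+\pi^{rv}_j(\xi)\,(\theta^{rv}_j)^2\Big). \tag{9}$$

Let $B_s(y)$ be the symmetric matrix for which

$$d^TB_s(y)d=Q_s(y;\theta),\qquad\text{where }\ \theta_0=d_0,\quad \theta^{rv}_j=\epsilon^{-3}d^{rv}_j .$$

Its entries are linear forms in the variables of stages $0,\dots,s$. Two facts can be read from (9).

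- (F1) If $y\ge0$ and $y_{s,T}\ge R_s$, then $B_s(y)\succeq0$. If $y>0$ and $y_{s,T}>R_s$, then $B_s(y)\succ0$.
- (F2) If $y>0$, then deleting the row and column of the source from $B_s(y)$ leaves a positive definite matrix. Hence $B_s(y)$ has at most one negative eigenvalue.

Add up the absolute values of all coefficients in all entries of $B_1,\dots,B_J$, and let $\Gamma$ be the least integer exceeding $2/\epsilon$ times this sum. For $y\ge0$ and vectors with $\|d_t\|_\infty\le1$, we then have

$$\Big|\sum_{t<s}\Gamma^t\,d_t^TB_t(y)d_t\Big|\le\frac\epsilon2\,\Gamma^sM_{s-1}(y). \tag{10}$$

Our problem, denoted $\mathcal P(m,\kappa)$, is $(SDD)$ with

$$b^Ty=7^J\sigma_0(y),\qquad S(y)=(1-e^Ty)\oplus\mathrm{Diag}(y)\oplus\Gamma B_1(y)\oplus\dots\oplus\Gamma^JB_J(y).$$

Its linear constraints are $y\ge0$ and $e^Ty\le1$.

**Lemma 4** *The problem $\mathcal P(m,\kappa)$ has $k=O(\kappa m^{23})$ and $n=O(\kappa m^{25})$, and its rational data can be written down in time polynomial in $m$ and $\kappa$. The matrices $A_i$ are linearly independent, both $(SDP)$ and $(SDD)$ are strictly feasible, and the optimal value is at least one. If all the vectors $d_h$ of a relaxation vanish on the last block, then the optimal value of the relaxation is at least twice that of $\mathcal P(m,\kappa)$.*

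**Proof:** We have $k=P(m^2+2m+2)$, and each $B_s$ has order at most $1+6m^3$. The costs, $\Gamma^J$ and $7^J$ all have polynomial length. The block $\mathrm{Diag}(y)$ gives linear independence.

Let $y^\circ$ have every variable of stage $s$ equal to $(7k)^{s-J-1}$. Then $e^Ty^\circ<1$ and $y^\circ_{s,T}>6M_{s-1}\ge R_s$, so $S(y^\circ)\succ0$ by (F1).

For $(SDP)$, take $X$ diagonal and equal to the identity on the blocks $B_s$. Give it a large entry on the block $1-e^Ty$. The equality constraints then determine its other $k$ entries, and these are positive.

For the optimal value, choose stage $0$ with $\sigma_0=7^{-J}$, put $y_{s,T}=6M_{s-1}$ for $s\ge1$, and set the other variables to zero. This point is feasible and has value one.

Finally, let $y^*$ be optimal. The diagonal entry of $B_t(y^*)$ at the source is nonnegative, so $y^*_{t,T}\ge R_t-3m^2\epsilon^4M_{t-1}$. Thus (7) holds for all $t\le J$, and Lemma 3 gives $2M_{J-1}(y^*)\le M_J(y^*)\le1$. Set stage $J$ of $y^*$ to zero and double the result. This doubles the objective, and every block except possibly the last is still positive semidefinite. $\square$

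The point $y^\circ$ has polynomial length, so the feasible region contains a ball of radius $2^{-\mathrm{poly}(m,\kappa)}$. The volumetric method therefore solves $\mathcal P(m,\kappa)$ to any fixed relative accuracy with polynomially many eigenvector cuts.

## 5 The cuts found by the oracles

We now show that the network reads the state of its counter and returns a regular cut.

**Lemma 5** *Let $\bar y>0$, and write $R=R_s(\bar y)$ and $M=M_{s-1}(\bar y)$. Suppose that $2M\le R\le6M$, and that the point $\bar z$ with $\bar z_v=\bar y_{s,v}/(c_vR)$ represents a state $W$. Then $B_s(\bar y)$ has exactly one negative eigenvalue, and this eigenvalue is at most $-R/2$.*

*Let $d$ be an eigenvector for it, or a local minimizer of $d^TB_s(\bar y)d$ over the cube. Then $d_0\ne0$, and $d_0=\pm1$ in the second case. After scaling so that $d_0=1$, we have for all $y$*

$$d^TB_s(y)d=\alpha^T\xi-R_s(y)+\zeta M_{s-1}(y), \tag{11}$$

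*where $\alpha$ is regular for $W$ and $0\le\zeta\le\epsilon/2$.*

**Proof:** The diagonal entry of $B_s(\bar y)/R$ at the source is at most $\epsilon^6-1+3m^2\epsilon^4<-1/2$. Also, $Q_s(\bar y;\theta)\ge-R\theta_0^2$. With (F2), this shows that there is exactly one negative eigenvalue $-\Lambda R$, that $1/2\le\Lambda\le1$, and that its eigenvector has $d_0\neq0$.

*The voltages.* Take $\theta_0=1$, fix a path $(r,v)$, and omit its superscripts. Put

$$\gamma=\epsilon^4M/R\in[\epsilon^4/6,\ \epsilon^4/2],\qquad p_j=\pi_j(\bar z)+\epsilon^6\Lambda .$$

Adding the eigenvector equations for the nodes $r,\dots,j$ gives

$$\gamma(\theta_{j+1}-\theta_j)=\sum_{u=r}^jp_u\theta_u\qquad(r\le j\le2\ell). \tag{12}$$

The same equations with $\Lambda=0$ describe the unique minimizer of $Q_s(\bar y;\theta)$ subject to $\theta_0=1$. From now on we allow any $\Lambda\in[0,1]$.

If $\theta_r\le0$, then (12) would give $\theta_{2\ell+1}\le0$, which is false. Hence

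$$0<\theta_r\le\theta_{r+1}\le\dots\le\theta_{2\ell+1}=1,\qquad \theta_j\le\frac{\gamma}{p_j}\,\theta_{j+1}. \tag{13}$$

*The second oracle.* Let $\hat d$ be the vector obtained with $\Lambda=0$. By (13) it lies in the cube, and $\hat d^TB_s(\bar y)\hat d<0$. For fixed $d_0\in[-1,1]$, the form is strictly convex in the other coordinates and is minimized at $d_0\hat d$. A local minimizer over the cube must therefore equal $d_0\hat d$. The form is strictly concave along this line, so $d_0=\pm1$.

Both oracles thus give solutions of (12). Substituting in (9) gives (11), with $\alpha\ge0$ and $\alpha_T=1$. The voltage drops along a path are nonnegative and sum to at most one, so $0\le\zeta\le3m^2\epsilon^4\le\epsilon/2$. It remains to check (R1)–(R4). Let $i$ be the level of $W$ and $f$ its flag, so that $f<i\le f+2$.

*Paths with all switches open.* Suppose that $r\ge i$ and $r,v\notin W$. No variable that appears in (8) for this path has its position in $W$. Moreover $a_{rv}\le c_v/c_r$, so $a_{rv}\bar z_v\le\epsilon^6$. It follows that $\sum_jp_j\le(4m+2)\epsilon^6\le6m\epsilon^6$. By (12), each voltage drop is at most $36m\epsilon^2$. Thus $1-\theta_r\le72m^2\epsilon^2\le\epsilon/2$, and

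$$\theta_r^2\ge1-\epsilon. \tag{14}$$

*Nodes below the level.* On any path, a node $j\le f$ has $p_j\ge\epsilon^2\bar z_f\ge\epsilon^2/2$. By (13), $\theta_j\le\epsilon^2\theta_{j+1}$, and so $\theta_j\le\epsilon^{2(f-j+1)}\le\epsilon^{i-j}$. If the last node $r$ satisfies $f<r<i$, then $r=i-1\in W$. In that case $p_r\ge\epsilon^2\bar z_r\ge\epsilon^2/2$, and again $\theta_r\le\epsilon^{i-r}$. Since $c_i/c_j\le40^{i-j}$, we conclude that

$$\theta_j^2\le40\epsilon^2\,\frac{c_j}{c_i}\qquad\text{if } j\le f,\text{ or if } j=r<i. \tag{15}$$

*The coefficients.* For $v\le2\ell$, write

$$\alpha_v=\alpha'_v+\sum_{r\le v}a_{rv}(\theta^{rv}_r)^2, \tag{16}$$

where $\alpha'_v$ collects the terms of (8) that carry the factor $\epsilon^2$. There are at most $9m^3$ of these. Each has the form $\epsilon^2\theta_j^2$ with $j\le v$, where either $v$ is even, or $j=v$ is the last node of its path. An even $v<i$ satisfies $v\le f$, so (15) applies to all these terms when $v<i$. Hence

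$$\alpha'_v\le9m^3\epsilon^2\min\{1,c_v/c_i\}\le\frac\epsilon2\min\{1,c_v/c_i\}.$$

By (15), the terms of the sum in (16) with $r<i$ add up to at most

$$80m\epsilon^2\,\frac{c_v}{c_i}\le\frac\epsilon2\,\frac{c_v}{c_i}.$$

If $v<i$ there are no other terms, which proves (R1). If $v=i$, the only other term comes from the path $(i,i)$, and (14) proves (R2). When $i=T$, (R2) holds because $\alpha_T=1$.

Now let $v>i$ and $v\notin W$. Applying (14) to the paths $(v,v)$ and $(i,v)$ gives the lower bound in (R4). By (2), the terms with $r\ge i$ add up to at most $1+4\delta c_v/c_i$. This gives the upper bound, since $\epsilon\le\delta$.

Finally, let $v>i$ and $v\in W$. On a path $(r,v)$ we have $p_r\ge a_{rv}/2$, so (13) gives $a_{rv}\theta_r^2\le a_{rv}\theta_r\le\epsilon^4$. Thus $\alpha_v\le\epsilon/2+2m\epsilon^4\le\epsilon$, which is (R3). $\square$

## 6 The complexity of the cutting plane method

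Call a cut *regular for stage $s$ and state $W$* if, after positive scaling, it is

$$\sum_v\frac{\alpha_v}{c_v}\,y_{s,v}-R_s(y)+\varphi(y)\ \ge\ 0. \tag{17}$$

Here $\alpha$ must be regular for $W$, and $\varphi$ must be a linear form in the variables of the stages before $s$, with $|\varphi(y)|\le\epsilon M_{s-1}(y)$ for all $y\ge0$.

We say that a relaxation is *at $(s,W)$* if its cuts come from vectors supported on the blocks $B_1,\dots,B_s$, and it consists of

- the starting constraints;
- one regular leading cut for each state of each stage $t$ with $1\le t<s$;
- one regular leading cut for each state of stage $s$ before $W$;
- any number of other cuts from vectors supported on $B_1,\dots,B_{s-1}$.

The next lemma shows that the constraints of the completed stages supply the force required in Lemma 2. Its proof uses nothing about $\nu$ except that $\nu\ge0$.

**Lemma 6** *Let $\bar y$ be $\kappa$-centered for a relaxation at $(s,W)$. Then the hypotheses of Lemma 5 hold for $s$ and $W$, and $B_t(\bar y)\succ0$ for all $t>s$.*

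**Proof:** The last regular cut of a stage $t<s$ has level $T$. By (R1), its coefficient on each variable of stage $t$ is at most one, so it implies (7). Write $R=R_s(\bar y)$ and $M=M_{s-1}(\bar y)>0$. Lemma 3 gives $2M\le R\le6M$.

Let $g_0=1-e^Ty$, and put $F=\omega_0/g_0(\bar y)$ and $\lambda_h=\omega_h/g_h(\bar y)$. Every constraint other than $g_0$ is a linear form, and (1) becomes

$$Fe=\nu b+\sum_{h\ne0}\lambda_h\nabla g_h. \tag{18}$$

Let $N$ be the number of constraints that involve only stages before $s$, and let $\ell$ be the depth of stage $s$. Counting the sign constraints of stage $0$ and the regular cuts gives

$$N\ge2P+P(2+4+\dots+2^{\ell-1})=2^\ell P.$$

Scale the regular cuts of stage $s$ as in (17), and put $\beta_h=1-\varphi_h(\bar y)/R$ for each of them. Then $|\beta_h-1|\le\epsilon$. Let $\Omega$ be the total weight $\omega_h$ of these cuts and of the sign constraints of stage $s$.

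Multiply each coordinate of (18) by the corresponding coordinate of $\bar y$. Summing over the stages $0,\dots,s$, and then over stage $s$ alone, gives

$$FM_s(\bar y)\ge N+\Omega,\qquad F\sigma_s(\bar y)=\Omega+R\sum_h\lambda_h\beta_h,$$

where the last sum is over the regular cuts of stage $s$. Each of these cuts has coefficient one on $y_{s,T}$, so that coordinate of (18) gives $\sum_h\lambda_h\le F$. Subtracting the two relations yields

$$N\le FM+(1+\epsilon)FR\le2FR .$$

Put $\Phi=FR$. Then $\Phi\ge2^{\ell-1}P$, and (2) gives $\Phi c_1\ge P/400=\kappa\epsilon^{-7}$.

Let $\bar z_v=\bar y_{s,v}/(c_vR)$. A regular cut of stage $s$ has value $R(\alpha^T\bar z-\beta_h)$ at $\bar y$. Multiplying coordinate $(s,v)$ of (18) by $c_vR$ therefore gives (4). By Lemma 2, $\bar z$ represents $W$.

In particular, $\sigma_s(\bar y)=R\,c^T\bar z\le R/20$. A variable of a later stage appears in no cut, so by (18) it is at most $\kappa/F$. Thus $\sigma_t(\bar y)\le(2m+1)\kappa R/\Phi\le R/20$ for $t>s$ as well. For every $t\ge s$ we obtain

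$$R_{t+1}(\bar y)\le\tfrac{6}{20}R-2M\le\tfrac{36}{20}M-2M<0 .$$

The last assertion now follows from (F1). $\square$

We can now prove the main result.

**Theorem 1** *Apply the method of §2 to $\mathcal P(m,\kappa)$, with arbitrary choices in steps 2, 3 and 4. In each of the first $2^m$ iterations, the smallest eigenvalue of $S(\bar y)$ is negative and simple, and the optimal value of the relaxation is at least twice that of $\mathcal P(m,\kappa)$.*

*Thus, for fixed $\kappa$, the method needs $2^{\Omega(k^{1/23})}$ iterations to reach a feasible query point or an upper bound smaller than twice the optimal value. This is not bounded by any polynomial in the length of the input.*

**Proof:** The starting relaxation is at $(1,\emptyset)$. Suppose that an iteration begins at $(s,W)$, and let $\bar y$ be its query point.

By Lemma 6, the blocks after $B_s$ are positive definite, and so are the $1\times1$ blocks. By Lemma 5, the block $\Gamma^sB_s(\bar y)$ has one negative eigenvalue, which is at most $-\Gamma^sR/2$. By (10), the eigenvalues of $\Gamma^tB_t(\bar y)$ for $t<s$ have absolute value at most $\epsilon\Gamma^sM/2<\Gamma^sR/2$. So the smallest eigenvalue of $S(\bar y)$ is negative and simple, and it belongs to block $B_s$.

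Suppose oracle (a) is used. It adds at most one leading cut, and this cut is regular for $(s,W)$ by Lemma 5. All its other vectors are supported on $B_1,\dots,B_{s-1}$.

Suppose oracle (b) is used. Its vector is a local minimizer on each block separately, so it vanishes on the positive definite blocks. Divide the cut by $\Gamma^s$. The result is the sum of (11) and a contribution from the earlier blocks. By (10), that contribution has absolute value at most $\epsilon M_{s-1}(y)/2$ for $y\ge0$. So this cut is also regular for $(s,W)$.

Step 4 removes no leading cut. Hence the iteration either leaves the relaxation at $(s,W)$ or advances it by one state, where the last state of stage $s$ is followed by $(s+1,\emptyset)$.

The stages before $J$ have more than $2^m$ states in all, since stage $J-1$ has depth $m$. So during the first $2^m$ iterations every vector $d_h$ vanishes on the last block. Lemma 4 gives the bound on the relaxation and the bounds on the size. $\square$

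## 7 Variants of the method

### 7.1 Nonpolyhedral cuts and a bounding box

A nonpolyhedral cut has the form $D^TS(y)D\succeq0$; see [12, 17]. Suppose that the columns of $D$ are an orthonormal basis for the eigenspace of the smallest eigenvalue of $S(\bar y)$, or for the whole negative eigenspace.

By (F2), this space has an orthonormal basis of eigenvectors $d_1,\dots,d_p$ that lie in different blocks. In this basis the cut is the diagonal matrix with entries $d_j^TS(y)d_j$, for every $y$. So it has the same feasible set and the same logarithmic barrier as the corresponding linear cuts. On our examples, a method using these nonpolyhedral cuts coincides with one using oracle (a).

One may also add a box $-L\le y_j\le L$, with $L\ge2\kappa+1$, to the starting relaxation. Its contribution to coordinate $j$ of (1) has absolute value at most $\kappa/(L-1)\le1/2$. Since $0<\bar y_j<1$, this can be absorbed by changing the weight of $y_j\ge0$ by at most $1/2$. After (1) is doubled, the query point is $(2\kappa+1)$-centered for the relaxation without the box. Theorem 1 then applies to $\mathcal P(m,2\kappa+1)$.

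### 7.2 Tangent planes and redundant cuts

Suppose that all feasible solutions of $(SDP)$ have the same trace. Krishnan and Mitchell [12, Theorems 8 and 9] show that a simple smallest eigenvalue then gives a cut that supports the feasible region, with a tangent space of codimension one. We show that the lower bound persists for cuts of this quality. It follows that deleting redundant cuts, which is the first pruning step in [3], does not repair the method.

Let $S$, $b$ and $y^\circ$ belong to $\mathcal P(m,2\kappa)$. Put

$$\lambda^\circ=\frac{\det S(y^\circ)}{(\mathrm{tr}\,S(y^\circ))^{n-1}},\qquad K=\frac{3\cdot7^J}{\lambda^\circ},\qquad H=(2\kappa+1)K .$$

These numbers have polynomial length, and $S(y^\circ)\succeq\lambda^\circ I$. The $k+1$ linear slacks sum to one, so $\lambda^\circ\le1/(k+1)$. Let $\mathcal P'(m,\kappa)$ be the problem

$$\max\ \ b^Ty-H\tau\quad\text{subject to}\quad (S(y)\oplus0)+\tau I\ \succeq\ 0,$$

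where the zero block has order one. Every feasible matrix for the corresponding problem $(SDP)$ has trace $H$.

For a query point with $\nu>0$, let $U$ be the objective value of the associated solution $x$ of $(LPR)$. The *relative duality gap* is the duality gap divided by $1+|U|$.

**Theorem 2** *Apply the method of §2 to $\mathcal P'(m,\kappa)$, using oracle (a) and query points with $\nu>0$ and relative duality gap at most $1/2$. In step 4, allow in addition the deletion of any cuts that are implied by the remaining constraints.*

*Then, during the first $2^m$ iterations, the optimal value of the relaxation is at least twice that of $\mathcal P'(m,\kappa)$, which is at least one. Each leading cut from these iterations is the unique supporting hyperplane at some boundary point of the feasible region, and none is deleted.*

**Proof:** Let $\mathrm{OPT}\in[1,7^J]$ be the optimal value of $\mathcal P(m,2\kappa)$. If $(y,\tau)$ is feasible in $\mathcal P'$, then $\tau\ge0$ and $(\lambda^\circ y+\tau y^\circ)/(\lambda^\circ+\tau)$ is feasible in $\mathcal P$. Hence

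$$b^Ty\le(1+\tau/\lambda^\circ)\,\mathrm{OPT}\le\mathrm{OPT}+H\tau,$$

so the two problems have the same optimal value.

The constraints of a relaxation of $\mathcal P'$ are $\tau\ge0$ and $g_h(y)+\tau\ge0$, where $g_h(y)=d_h^TS(y)d_h$ for a unit vector $d_h$. Let $x_\tau$ and $x_h$ be their multipliers at a query point $(\bar y,\bar\tau)$. Feasibility in $(LPR)$ gives

$$x_\tau+\sum_hx_h=H,\qquad b^Ty+\sum_hx_hg_h(y)=U\quad\text{for all } y .$$

Taking $y=y^\circ$ shows that $0\le\lambda^\circ\sum_hx_h\le U$.

The starting constraints imply $\sigma_0(\bar y)\le1+(k+1)\bar\tau$, so $b^T\bar y-H\bar\tau\le7^J$. The bound on the gap then gives $U\le1+2\cdot7^J\le3\cdot7^J$. Therefore $\sum_hx_h\le K$ and $x_\tau\ge2\kappa K$. It follows that $x_h\bar\tau\le x_\tau\bar\tau/(2\kappa)\le\mu/2$, and so

$$\mu/2\le x_hg_h(\bar y)\le\kappa\mu .$$

Thus $\bar y$ is $2\kappa$-centered for the relaxation $g_h(y)\ge0$ of $\mathcal P$. The vectors returned by the oracle are eigenvectors of $S(\bar y)$ with negative eigenvalues. So, as long as no leading cut is deleted, the points $\bar y$ form a run of the method on $\mathcal P(m,2\kappa)$. Theorem 1 applies to this run, and setting $\tau=0$ gives the bound on the relaxation.

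Now let $g(y)+\tau\ge0$ be a leading cut found at $\bar y$. The feasible region of $\mathcal P'$ is given by $\tau\ge-\lambda_{\min}(S(y)\oplus0)$. By Theorem 1 this eigenvalue is simple at $\bar y$, and hence differentiable there. So the cut is the unique supporting hyperplane at the boundary point $(\bar y,-\lambda_{\min}(S(\bar y)))$.

Suppose that this is the first leading cut to be deleted. By Farkas' lemma, it is a nonnegative combination of the remaining constraints plus a nonnegative constant. One of those constraints must vanish at the boundary point. It has coefficient one on $\tau$, so by uniqueness it equals the cut.

This is impossible. If the two were added at different times, the later one was violated by a query point that satisfied the earlier one. If they were added together, they took different values at the query point, because the smallest eigenvalue was simple. $\square$

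## 8 Conclusions

Theorem 1 separates the two algorithms of [12] when the cuts are kept. On the same explicit problems and with the same oracle, the volumetric method needs polynomially many cuts, while the logarithmic barrier method needs $2^{\Omega(k^{1/23})}$. No schedule of tolerances avoids this, because the accumulated cuts themselves press the query point against the boundary of the relaxation. Using more eigenvectors, nonpolyhedral cuts, or the infinity norm oracle does not help. Under the tolerance condition of Theorem 2, deleting redundant cuts does not help either.

A polynomial variant must therefore leave the framework of §2. It could, for example, drop leading cuts that are not redundant, give the cuts very unequal weights, weaken them, or start from a different relaxation.

We have not tried to optimize the exponent $1/23$, and the examples are far too large to be of computational interest. It would be useful to know whether similar behavior occurs for structured problems such as the maxcut relaxation, and whether it survives the errors made by an approximate eigenvalue solver.
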